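# Complexity Profiles in Logic-Based Entity Resolution: Seven Optimality Criteria under Local and Global Merges

Claude

*Autonomous unpublished manuscript*

## Abstract

In the LACE⁺ framework for collective entity resolution, recognizing an optimal solution is known to be coNP-complete in data complexity under each of seven optimality criteria. This describes only the hardest specifications. We determine, up to polynomial-time equivalence, all combinations of complexities that one fixed specification can have under the seven criteria. (1) Any seven coNP problems occur together. (2) When denial constraints have no inequality atoms, the three set-based criteria are known to be tractable, and we show that the four cardinality-based criteria can be any four coNP problems. (3) For specifications that merge only objects, and neither name objects nor test them for similarity, there are exactly two restrictions: recognizing inclusion-maximal solutions must reduce to recognizing solutions with the most merges, and to recognizing solutions with the most rule support. It follows that, unless P = NP, none of the seven criteria has a P/coNP-complete dichotomy over all specifications, and tractability of a specification is undecidable.

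## 1 Introduction

Entity resolution (ER) asks which constants of a database denote the same thing. In the logical framework LACE (Bienvenu, Cima, and Gutiérrez-Basulto 2022), hard and soft rules derive merges of objects, and denial constraints limit which merges may be made together. These merges are *global*, since they affect every occurrence of an object. The extension LACE⁺ (Bienvenu et al. 2023) adds *local* merges of individual value cells.

A specification may have many solutions. Xiang et al. (2025) introduced seven criteria for choosing among them and implemented these in the system ASPEN⁺. Their main theorem states that recognizing an optimal solution is coNP-complete in data complexity for every criterion. They also show that in the *restricted setting*, where constraints have no inequality atoms, the three criteria based on set inclusion become tractable, while the four based on cardinality remain coNP-complete.

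An application, however, has a particular specification, which need not be among the hardest. What complexities can it have, and does tractability under one criterion imply tractability under another? We call the seven recognition problems of a specification its *profile*. Our contributions are exact descriptions of the possible profiles, up to polynomial-time equivalence, for three classes of specifications:

1. For arbitrary specifications, every 7-tuple of coNP problems is a profile (Theorem 1). The known hardness theorem is the case where all seven are unsatisfiability.
2. In the restricted setting, the only requirement added is that the three set-based problems be in P (Theorem 2).
3. For *global* specifications, which have no rules for values, no object constants and no similarity tests on objects, the only requirements added are two reductions between criteria (Theorem 3).

The specifications built for Theorem 1 use neither object constants nor similarity. Thus, unless P = NP, local merges yield profiles that global specifications cannot have, although the two formalisms have the same worst-case complexity.

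**Related Work.** The closest results are those of Xiang et al. (2025) and the earlier analyses of inclusion-maximal solutions by Bienvenu, Cima, and Gutiérrez-Basulto (2022) and Bienvenu et al. (2023). All concern the worst case over a class of specifications. For database repairs, coNP-completeness of cardinality-based checking is due to Lopatenko and Bertossi (2016).

The idea of excluding a dichotomy by capturing every problem of a complexity class and applying the theorem of Ladner (1975) comes from Feder and Vardi (1998); see also Kun and Nešetřil (2008). Capturing a class does not follow from containing a complete problem. For example, hereditary first-order model checking includes coNP-complete problems but does not capture coNP unless E = NE (Bodirsky and Guzmán-Pro 2024).

We use the computation tableau of Cook (1971), indexed by tuples as in Fagin (1974). Our all-or-nothing constraint adapts the constraint δ₉ of Xiang et al. (2025). The property that deleting one node restores consistency is reminiscent of minimal unsatisfiability (Papadimitriou and Wolfe 1988).

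## 2 Preliminaries

**Databases.** Constants are *objects*, *values* or *tuple identifiers* (tids). A database D is a finite set of facts R(t, c₁, …, cₖ) with distinct tids t. The schema declares each position i ≥ 1 to be an object position or a value position. A *cell* is a pair ⟨t, i⟩ with i a value position of fact t. We omit tids when they play no role.

**Queries and constraints.** Conjunctive queries (CQs) consist of relational atoms, which may contain constants, and similarity atoms. A *denial constraint* has the form ∀x̄.¬φ, with φ a conjunction of relational and inequality atoms. We omit the quantifiers.

**Reductions.** We write A ≤ B for polynomial-time many-one reducibility and A ≡ B for reducibility in both directions. A reduction may also answer yes or no directly. This changes nothing if B has both positive and negative instances, and it makes all problems in P equivalent.

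## 3 Optimal Solutions in LACE⁺

### 3.1 ER Specifications and Solutions

A *specification* Σ is a finite set of denial constraints and of hard (⇒) and soft (⇢) rules. A rule for objects has the form q(x, y) → EqO(x, y), and a rule for values has the form q(t, t′) → EqV(⟨t, i⟩, ⟨t′, j⟩). Here q is a CQ, and the tid variables t, t′ each occur once in it.

Let E and V be equivalence relations on the objects and cells of D. The *extended database* D_{E,V} replaces each tid by a singleton, each object by its E-class, and the content of each cell by the set of values found in its V-class. A query is evaluated by mapping its relational atoms to extended facts, as follows:

- A constant must belong to the set at its position.
- A variable denotes the intersection of the sets at its occurrences, which must be nonempty.
- An inequality holds if the two sets are disjoint.
- A similarity atom holds if the two sets have similar members.

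A tuple is an answer if substituting it gives a true query. A pair of objects or cells is *active* for a rule if it is the instance of the head given by an answer to the body.

A *derivation* starts from the identity relations. Each step adds a currently active pair and closes under equivalence. A *solution* is a derivable ⟨E, V⟩ that contains all pairs active for hard rules and for which D_{E,V} satisfies the constraints.

We call Σ *restricted* if its constraints have no inequality atoms. We call it *global* if it has no rules for values, no object constants, and no similarity atoms involving variables in object positions.

### 3.2 Optimality Criteria for ER Solutions

Each solution determines four sets:

- eq = E ∪ V;
- supp, the set of all (p, r) with p active for rule r and p ∈ eq;
- viol, the set of all (p, r) with p active for rule r and p ∉ eq;
- abs, the set of all p with (p, r) ∈ viol for some r.

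The *set criteria* maxES, minAS and minVS respectively maximize eq, minimize abs and minimize viol under inclusion. The *cardinality criteria* maxEC, maxSC, minAC and minVC respectively maximize |eq| and |supp| and minimize |abs| and |viol|. A solution is *X-optimal* if no solution is strictly better under X.

### 3.3 Recognizing Optimal Solutions

For fixed Σ, let Opt_X(Σ) be the problem of deciding, given D, E and V, whether ⟨E, V⟩ is an X-optimal solution.

**Definition 1.** A *profile* is a family (L_X) of languages over {0,1}, one for each of the seven criteria. A specification Σ *realizes* it if Opt_X(Σ) ≡ L_X for every X.

We use three known facts.

- **(F1)** For fixed Σ, solutions can be recognized in polynomial time (Bienvenu et al. 2023, Theorem 2).
- **(F2)** Opt_X(Σ) is in coNP. It is in P if Σ is restricted and X is a set criterion (Xiang et al. 2025, Theorems 1 and 2).
- **(F3)** A query without inequalities keeps its answers when E and V grow (Xiang et al. 2025, Lemma 2).

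All lower bounds are proved afresh. This is also a precaution: answers are closed under E, so in the reductions of Xiang et al., merging a variable with 0 activates the pair (0, 1), which their count of absent pairs leaves out.

**Theorem 1.** *A profile is realized by some specification if and only if all seven of its languages are in coNP.*

*Proof sketch.* For each criterion X, we build a specification whose X-problem is equivalent to L_X and whose other six problems are in P. We then combine these over disjoint schemas.

Soft rules let each node of a grid choose a state from a fixed menu. Some states carry a colour, and the constraints allow the entire grid to be coloured exactly when the encoded word is outside L_X. Each menu is designed so that the existence of such a colouring matters under one criterion only.

The main difficulty is the upper bound, which must hold on every database. In particular, duplicated facts give weights to choices, and a weighted choice among witnesses could be harder than L_X. We put all choices of a node in the cells of one fact, so that duplication weights them equally. ∎

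The next result refines the cardinality part of the known theorem for the restricted setting.

**Theorem 2.** *A profile is realized by some restricted specification if and only if L_X ∈ P for the three set criteria and L_X ∈ coNP for the four cardinality criteria.*

*Proof sketch.* Without inequalities, we cannot require every node to be coloured. We arrange instead that any partial grid can be coloured legally. The optimum then takes one of two easily computed values, according to whether the word is in L_X. ∎

For global specifications the criteria are no longer independent.

**Theorem 3.** *A profile is realized by some global specification if and only if all seven languages are in coNP, L_maxES ≤ L_maxEC, and L_maxES ≤ L_maxSC.*

*Proof sketch.* A solution of a global specification can be built into the database by identifying the merged objects. This gives the two reductions. For the converse, we implement the menus with pairs of objects, using one further menu that is sensitive to exactly maxES, maxEC and maxSC. ∎

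**Corollary 1.** *Assume P ≠ NP.*

1. *Of the 128 ways to label the seven criteria "in P" or "coNP-complete", all are realized by some specification, exactly 16 by restricted specifications, and exactly 80 by global ones.*
2. *For every criterion X, there is a Σ for which Opt_X(Σ) is neither in P nor coNP-hard.*
3. *For every criterion X, it is undecidable, given Σ, whether Opt_X(Σ) is in P, and also whether it is coNP-complete.*

*Items 2 and 3 also hold within the global specifications and, for cardinality criteria, within the restricted specifications.*

Full proofs are in Appendix A.

## 4 Conclusions

We have characterized the profiles of arbitrary, restricted and global LACE⁺ specifications up to polynomial-time equivalence. In general the seven criteria are independent, and for global specifications only two reductions connect them. We leave open the profiles of specifications that are both restricted and global. Our reductions also do not distinguish problems inside P, so we do not refine the known P-completeness results.

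## A Proofs of Section 3

In Sections A.1–A.4, fix L ∈ coNP and let K ∈ NP be its complement. Reductions from L answer directly on the empty word.

### A.1 Legal Colourings

The *skeleton relations* are First/1, Last/1, S₀/2 and S₁/2, with object positions only. Our specifications contain the following *skeleton rules and constraints*, for a ∈ {0,1}:

- First(x) ∧ First(y) ⇒ EqO(x, y)
- Sₐ(z, x) ∧ Sₐ(z, y) ⇒ EqO(x, y)
- ¬(S₀(x, y) ∧ S₁(x, z))
- ¬(Last(x) ∧ Sₐ(x, y))
- ¬(First(x) ∧ Last(x))

A finite structure is *deterministic* if it satisfies these with EqO read as equality. For a word x = x₁…xₙ with n ≥ 1, the structure Pₓ has domain {0, …, n} and facts First(0), Last(n) and S_{xᵢ}(i−1, i).

For tuples of equal length, let next(ū, v̄) be the disjunction, over all coordinates j and letters a, of

⋀_{i<j} uᵢ = vᵢ ∧ Sₐ(uⱼ, vⱼ) ∧ ⋀_{i>j} (Last(uᵢ) ∧ First(vᵢ)).

On Pₓ this is the lexicographic successor. In constraints, we treat each disjunct separately and eliminate equalities by identifying variables.

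Given k and a finite set T of *tiles*, a *pattern* consists of k-tuples of variables ū₁, …, ūᵣ, tiles τ₁, …, τᵣ, and a conjunction ψ of skeleton atoms using only these variables. It *matches* a partial map χ on k-tuples if some assignment satisfies ψ and has χ(ūᵢ) = τᵢ for all i.

**Lemma 1.** *There are k ≥ 1, a nonempty finite set T and a finite set Φ of patterns such that, for every word x of length n ≥ 1, we have x ∈ K if and only if some χ: {0, …, n}ᵏ → T has no match of a pattern of Φ in Pₓ.*

*Proof.* Take a one-tape nondeterministic machine for K that never moves left of cell 0. Choose h so that, on inputs of length n ≥ 1, every branch accepts or rejects in fewer than m = (n+1)ʰ steps. Let the machine idle after halting.

Put k = 2h, and read a k-tuple as a position (i, j) of an m × m table, written in base n+1. A tile records a tape symbol and, if the head is present, the state and an applicable transition. The patterns forbid the violations of three conditions:

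1. Row 0 has a head in the initial state at (0, 0) and no head at any (0, j+1). It has letter a at (0, j) whenever Sₐ(j, j+1) holds. It has a blank at (0, n), and a blank after every blank.
2. The symbol and the state (or absence of the head) at (i+1, j) are those produced by the tiles at (i, j−1), (i, j) and (i, j+1), omitting positions outside the table.
3. No tile has a rejecting state.

Adjacency is expressed by next on h-tuples, and the borders by First and Last. The pattern for letter a lists both (0, j) and (0, j+1), with an arbitrary tile on the latter. So each violation is a finite union of patterns. By induction on rows, the tables satisfying 1 and 2 describe exactly the branches on x, and 3 selects the accepting ones. ∎

Let C = T ∪ {∗} be the set of *colours*. Let Z be deterministic and let G be a set of k-tuples over Z, called *nodes*. A partial map χ from G to C is a *legal colouring* if:

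- **(C1)** no node with all coordinates in First has colour ∗;
- **(C2)** there are no g, g′ with next(g, g′), χ(g) ∈ T and χ(g′) = ∗;
- **(C3)** if a node with all coordinates in Last has a colour in T, then no pattern of Φ matches χ.

Each condition forbids finitely many conjunctions of skeleton atoms and statements χ(ū) = c. The empty colouring is legal.

**Lemma 2.** *Given Z and G, one can in polynomial time either find a legal total colouring, or find a nonempty word x and a nonempty G₀ ⊆ G such that:*

1. *if x ∈ K, there is a legal total colouring;*
2. *if x ∉ K, no legal colouring is defined on all of G₀;*
3. *for each g ∈ G₀, a legal colouring with domain G ∖ {g} can be computed in polynomial time.*

*If Z = Pₓ and G contains all k-tuples, the output is x and G₀ = G.*

*Proof.* For H ⊆ G, let scan(H) be the set of nodes reachable by next-steps inside H from the tuple with all coordinates in First. It is empty if H has no such tuple. Let χ_H give a fixed tile to scan(H) and ∗ to the rest of H. Then χ_H satisfies (C1) and (C2). It satisfies (C3) too if scan(H) has no tuple with all coordinates in Last. If this holds for H = G, output χ_G.

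Otherwise a Last element is reachable from the unique First element. Every element has at most one outgoing labelled edge, and Last elements have none. The reachable part of Z is therefore a simple path, inducing a copy of Pₓ for a nonempty word x. A next-step from a tuple over this path goes to its lexicographic successor. Hence G₀ = scan(G) is the entire grid {0, …, n}ᵏ.

For item 1, colour G₀ by Lemma 1 and all other nodes by ∗. Conditions (C1) and (C2) hold. A match uses only tile-coloured nodes and their coordinates, so it would lie in Pₓ. Thus (C3) holds.

For item 2, (C1) and (C2) force a legal colouring defined on G₀ to use only tiles there. Then (C3) and Lemma 1 give x ∈ K.

For item 3, scan(G ∖ {g}) consists of the grid tuples preceding g, so χ_{G∖{g}} is legal. ∎

### A.2 Menus

A *menu* has a finite set of *switches*, including C, and a list of rules p ⇢ s or p ⇒ s. Here s is a switch, and p is another switch or ⊤. We write ⇢ʲ for j distinct copies of a soft rule. A rule is *enabled* in a set q of switches if p = ⊤ or p ∈ q.

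In all our menus, the switches π and π′ are *forbidden*. Any two distinct members of C ∪ {d} are *exclusive*, and so are e and d. A *state* is a set of switches that

- can be built from ∅ by successively adding heads of enabled rules,
- contains the heads of all enabled hard rules, and
- contains no forbidden switch and no exclusive pair.

A state is *coloured* if it contains a colour, and *plain* otherwise.

For a state q, put eq(q) = q. Let supp(q) and viol(q) be the sets of enabled rules whose heads are in q and outside q, respectively. Let abs(q) be the set of heads of rules in viol(q). The *gains* of q for maxEC, maxSC, minAC and minVC are, in this order,

(|q|, |supp(q)|, |abs(∅)| − |abs(q)|, |viol(∅)| − |viol(q)|).

We use the following eight menus, where c ranges over C. In each, ∅ is a plain state with gains (0,0,0,0). The table lists all other states.

| Menu | Rules | Coloured states | Nonempty plain states |
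|---|---|---|---|
| M_maxEC | ⊤⇢c, c⇒b_c, ⊤⇢²d | {c,b_c}: (2,2,1,1) | {d}: (1,2,1,2) |
| M_maxSC | ⊤⇢²c, c⇢π, ⊤⇢d | {c}: (1,2,0,1) | {d}: (1,1,1,1) |
| M_minAC | ⊤⇢c, ⊤⇢b_c, c⇒b_c, b_c⇒c, ⊤⇢³d, d⇒b | {c,b_c}: (2,4,2,2) | {d,b}: (2,4,1,3) |
| M_minVC | ⊤⇢²c, ⊤⇢d, d⇒b | {c}: (1,2,1,2) | {d,b}: (2,2,1,1) |
| M_minAS | ⊤⇢c, ⊤⇢π, c⇢π, ⊤⇢d, ⊤⇢b, d⇒b, b⇒d, d⇢π′ | {c}: (1,1,1,0) | {d,b}: (2,4,1,1) |
| M_minVS | ⊤⇢c, ⊤⇢π, ⊤⇢²d, d⇢π | {c}: (1,1,1,1) | {d}: (1,2,1,1) |
| M_maxES | ⊤⇢e, e⇢c, c⇢π, ⊤⇢d, d⇒b | {e,c}: (2,2,λ,λ) | {e}: (1,1,λ,λ); {d,b}: (2,2,1,1) |
| M_max | ⊤⇢c, c⇢π | {c}: (1,1,0,0) | none |

Here λ = 1 − |C| < 0. Each colour has exactly one state. In every menu except M_maxES, distinct states are disjoint.

For a set criterion X, a state q′ *X-dominates* q if the relevant set of q′ is strictly better under inclusion. We note that

viol(q′) ⊆ viol(q) implies abs(q′) ⊆ abs(q), which implies q ⊆ q′. (1)

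For the second implication, suppose that s is the first switch outside q′ added in building q. Its rule is enabled in q′, so s ∈ abs(q′) ⊆ abs(q). This contradicts s ∈ q.

By (1), distinct states have distinct abs sets and distinct viol sets, and domination implies strict containment. In particular, coloured states are never dominated. By symmetry of the colours, a plain state dominated by one coloured state is dominated by all of them.

A menu is *sensitive* to a cardinality criterion X if its coloured states have strictly larger X-gain than every plain state. It is sensitive to a set criterion X if some plain state is X-dominated by the coloured states and by no plain state.

**Lemma 3.** *For every criterion X, the menu M_X is sensitive to X only. The menu M_max is sensitive to exactly maxES, maxEC and maxSC.*

*Proof.* For cardinality criteria, compare the gains in the table. For set criteria, only plain states contained in a coloured state matter. These are ∅ and, in M_maxES, the state {e}.

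- In the first four menus, the nonempty plain state dominates ∅ under all three set criteria.
- In M_minAS, the coloured states dominate ∅ under maxES and minAS. They do not under minVS, because they violate c⇢π. The state {d,b} dominates ∅ only under maxES, because π′ belongs to its abs set.
- In M_minVS, the coloured states dominate ∅ under all three criteria. The state {d} does so under maxES and minAS only, because it violates d⇢π.
- In M_maxES and M_max, the switch π belongs to abs(q) exactly when q is coloured. So no coloured state dominates a plain one under minAS or minVS. Under maxES, the states {e} and ∅, respectively, are dominated by the coloured states alone. ∎

Fix a menu M. An *assignment* α gives a state to each node, and so induces a partial colouring. In *free mode*, α is *admissible* if this colouring is legal. In *uniform mode*, the colouring must also be total or empty.

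Under a set criterion, α′ is better than α if α′ ≠ α and α′(g) equals or dominates α(g) at every node. Under a cardinality criterion, given positive integer weights w_g, we maximize the *value* ∑_g w_g · gain(α(g)).

Let A_X be the problem of deciding, given Z, G, w and α, whether α is admissible and X-optimal among admissible assignments. An instance is *canonical* if Z = Pₓ for some x, the set G contains all k-tuples, all weights are 1, and α is admissible.

**Lemma 4.** *Suppose the mode is uniform or X is a cardinality criterion. If M is not sensitive to X, then A_X ∈ P. If it is, then A_X ≤ L, and L reduces to A_X using canonical instances only.*

*Proof.* Admissibility can be tested in polynomial time, so assume that α is admissible.

**Cardinality criteria.** Let γ be the gain of the coloured states, γ′ the largest gain of a plain state, and W = ∑_g w_g. If γ ≤ γ′, the optimum is Wγ′, attained by an everywhere plain assignment. Hence A_X ∈ P.

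Suppose γ > γ′. Accept if α has value Wγ. Otherwise apply Lemma 2, and reject if it finds a total colouring. In the remaining case, put

B = Wγ′ in uniform mode, and B = Wγ − (γ − γ′) · min_{g∈G₀} w_g in free mode.

Then B < Wγ. Some admissible assignment has value B; in free mode this follows from item 3 of Lemma 2. By items 1 and 2, the optimum is Wγ if x ∈ K and B if x ∉ K. So we reject unless α has value B, and in that case α is optimal exactly when x ∈ L.

Conversely, given x, output the canonical instance with an admissible assignment of value B.

**Set criteria.** If every node is coloured, α is optimal. Otherwise every node is plain. If some α(g) is dominated by a plain state, replacing it improves α, and we reject.

In the remaining case, a better assignment must colour every node. One exists exactly when every α(g) is dominated by the coloured states and there is a legal total colouring. The first condition is easy to test and can hold only if M is sensitive to X. By Lemma 2, the second is either settled in polynomial time or equivalent to x ∈ K.

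Conversely, given x, output the canonical instance in which every node has the plain state witnessing sensitivity. It is optimal exactly when x ∈ L. ∎

### A.3 Encoding Menus with Local Merges

**Lemma 5.** *For each of the eight menus and either mode, there is a specification Σ such that, for all X, Opt_X(Σ) ≤ A_X and the canonical instances of A_X reduce to Opt_X(Σ). In free mode, Σ is restricted.*

*Proof.* **Construction.** Add to the skeleton a relation N with k object positions, called the *key*, and two value positions s⁰, s¹ for each switch s. Fix two distinct values **0** and **1**. We use the following abbreviations, with fresh existential variables at each use.

- Good(t, ū) is the N-atom with tid t, key ū, **0** in every position s⁰, and **1** in every position s¹.
- On_s(ū) is the conjunction of Good(t, ū) and the atom obtained from it by putting **1** in position s⁰. Both atoms have the same tid variable t. On_⊤ is the empty conjunction.
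- Off_s(ū) is the conjunction of Good(t, ū), the atom obtained from it by putting variables y, z in positions s⁰, s¹, and y ≠ z.

Besides the skeleton rules, Σ has a hard *copy rule* for each value position i:

Good(t, ū) ∧ Good(t′, ū) ⇒ EqV(⟨t, i⟩, ⟨t′, i⟩).

For each menu rule p → s, it has the following rule, with the same kind of arrow:

Good(t, ū) ∧ Good(t′, ū) ∧ On_p(ū) → EqV(⟨t, s⁰⟩, ⟨t′, s¹⟩).

Copies of a menu rule are made distinct by adding redundant atoms Good(t″, ū).

Besides the skeleton constraints, Σ has ¬On_s(ū) for each forbidden s, and ¬(On_s(ū) ∧ On_{s′}(ū)) for each exclusive pair. It has (C1)–(C3), with On_c(ū) in place of χ(ū) = c. In uniform mode it also has, for each c ∈ C,

¬(On_c(ū) ∧ ⋀_{c′∈C} Off_{c′}(v̄)). (2)

Only (2) contains inequalities.

**Solutions.** Let D be any database. The skeleton rules are the only rules for objects, are hard, and do not involve cells. So every solution has E = E*, their least fixpoint, which is computable in polynomial time. Let Z be the skeleton modulo E*, with all object classes as its domain. If Z is not deterministic, there is no solution. Assume that it is.

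Call an N-fact *good* if its original values are those of Good. A fact with no merged cell matches Good only if it is good, and every rule for values requires both facts in its head to match Good. By induction on derivations, only cells of good facts are ever merged, and exactly the good facts match Good.

Let G be the set of keys of good facts modulo E*, and let n_g be the number of good facts with key g. Every merge of cells stays within one node and one switch. In a solution, the copy rules leave two possibilities for the cells of switch s at node g:

- They form two classes of size n_g, with value sets {**0**} and {**1**}. Then Off_s holds at g and On_s does not.
- They form one class, with value set {**0**, **1**}. Then On_s holds at g and Off_s does not.

Let α(g) be the set of switches of the second kind. During a derivation, On_s can hold at g only after a menu rule with head s has been applied there. So α(g) can be built by enabled menu rules. The hard rules and constraints then say precisely that each α(g) is a state and that α is admissible.

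Conversely, every admissible α comes from a solution: derive E*, exhaust the copy rules, and build each α(g). We thus have a bijection between solutions and admissible assignments, computable in polynomial time in both directions.

**Comparing solutions.** The active pairs of skeleton and copy rules are the same in all solutions, and all are merged. A menu rule with head s that is enabled at g activates exactly the n_g² pairs (⟨t, s⁰⟩, ⟨t′, s¹⟩) with t, t′ good facts of g. These blocks of pairs are disjoint for distinct (g, s). A block is contained in V if s ∈ α(g), and is disjoint from V otherwise. Finally, each s ∈ α(g) adds 2n_g² pairs to eq.

Hence inclusions between solutions are decided node by node, as in A_X. With w_g = n_g², each cardinality objective orders the solutions in the same way as the corresponding value. Together with (F1), this gives Opt_X(Σ) ≤ A_X.

A canonical instance is represented by Pₓ and one good fact for each k-tuple. ∎

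### A.4 Encoding Menus with Global Merges

Object pairs can be forced to merge by the database itself. Disjointness of states lets us control this.

**Lemma 6.** *For each of the menus other than M_maxES, in uniform mode, there is a global specification Σ such that, for all X, Opt_X(Σ) ≤ A_X and the canonical instances of A_X reduce to Opt_X(Σ).*

*Proof.* **Construction.** Use N as before, but make every position an object position. Now On_s(ū) is an N-atom with key ū and the same variable in positions s⁰, s¹. The formula Off_s(ū) has variables y, z there, together with y ≠ z. All other positions have fresh variables.

A menu rule p → s becomes a rule with head EqO(x, y) and a single N-atom as its body. This atom has x, y in positions s⁰, s¹, a repeated variable in p⁰, p¹ if p ≠ ⊤, and distinct variables elsewhere. Copies are again distinguished by redundant atoms.

The two positions of each switch form a *sort*. The key and skeleton positions together form one more sort. Include the skeleton rules and constraints, (C1)–(C3), (2), and denial constraints stating the following about object classes:

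- **(G1)** No class occurs in positions of different sorts.
- **(G2)** N-facts with the same key agree in every position.
- **(G3)** If a class occurs in positions of switch s in two N-facts, they have the same key.
- **(G4)** For each set q of switches that is not a state, no key satisfies ⋀_{s∈q} On_s ∧ ⋀_{s∉q} Off_s.

**Solutions.** By (F1), we may assume that the input is a solution E₀ for D. By (G1), the sorts are disjoint in D. Rules merge only within sorts, so all solutions agree with the least fixpoint E* of the skeleton rules on the skeleton sort. Define Z as before, and let G consist of the keys of all N-facts modulo E*.

Let O_{g,s} be the set of objects in positions s⁰, s¹ of the facts with key g. These sets are pairwise disjoint, because E₀ satisfies (G1) and (G3). By induction on derivations, each application of a menu rule merges inside one O_{g,s} and depends only on earlier merges at the same node. It makes the two s-entries of some fact equivalent.

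In any solution, (G2) therefore leaves two possibilities. Either O_{g,s} is one class, and we say that s is *on*. Or no merge was made in O_{g,s}, and all facts of g carry the same pair of distinct objects in positions s⁰, s¹. By (G4), the switches that are on at g form a state α(g). The assignment α is admissible and determines the solution. Let α₀ be the assignment of E₀.

Call g *regular* if, for every switch, all facts of g carry the same pair of distinct objects. Otherwise call it *frozen*. At a frozen node, some fixed switch is on in every solution. Since distinct states are disjoint, every solution has the state α₀(g) there.

Conversely, every admissible assignment that agrees with α₀ on frozen nodes comes from a solution. Keep the steps in a derivation of E₀ that concern the skeleton or frozen nodes, and then build the desired states at the regular nodes. The resulting relation satisfies (G1)–(G4), the other constraints, and the hard rules.

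**Comparing solutions.** The skeleton and frozen nodes contribute identically to all solutions. At a regular node, each switch that is on adds two pairs to eq. An enabled rule activates all four pairs of O_{g,s} if its head s is on, and one unmerged pair otherwise. So solutions are compared as in A_X, on the regular nodes with unit weights. There are three cases.

- *No node is frozen.* We have an instance of A_X.
- *Some frozen node is coloured.* By (2), every solution colours all nodes. Coloured states have equal gains and are undominated, so E₀ is optimal.
- *Some frozen node is plain.* By (2), every solution is everywhere plain. Regular nodes choose their plain states independently, so optimality can be tested node by node.

This gives Opt_X(Σ) ≤ A_X. A canonical instance is represented by Pₓ and one N-fact for each k-tuple, with fresh objects in all switch positions. ∎

### A.5 Proofs of the Main Results

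Given specifications Σ₁, …, Σᵣ constructed as above, rename their schemas to be disjoint. Their *sum* is their union, together with a constraint ¬(R(ȳ) ∧ R′(z̄)) for all relations R, R′ from different schemas, where ȳ and z̄ consist of distinct variables. Sums preserve being restricted and being global.

**Lemma 7.** *Let Σ be the sum. Then Opt_X(Σᵢ) ≤ Opt_X(Σ) for every i. If Opt_X(Σᵢ) ≤ B for every i, then Opt_X(Σ) ≤ B.*

*Proof.* A database using two of the schemas has no solution. On a database over the i-th schema, no added constraint and no rule or constraint of another summand has a match. Thus the solutions and their four sets are exactly those for Σᵢ. ∎

**Proof of Theorems 1 and 2.**

*Only-if part.* This follows from (F2), since P and coNP are closed under ≤.

*If part.* For each criterion X, let Σ_X be given by Lemma 5 for the language L_X and menu M_X. Use free mode if X is a cardinality criterion and uniform mode otherwise.

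By Lemmas 3–5, Opt_X(Σ_X) ≡ L_X. Moreover, Opt_Y(Σ_X) ∈ P for every Y ≠ X. This follows from the same lemmas unless Y is a set criterion and the mode is free. In that case Σ_X is restricted, and (F2) applies.

By Lemma 7, the sum of all seven Σ_X realizes the profile, which proves Theorem 1. For Theorem 2, take the sum of the four Σ_X for cardinality criteria. It is restricted and has the required four cardinality problems. Its three set problems are in P, hence equivalent to the prescribed languages. ∎

**Proof of Theorem 3.**

*Only-if part.* Membership in coNP follows from (F2). Let Σ be global, so that V is always the identity. We reduce Opt_maxES(Σ) to both Opt_maxEC(Σ) and Opt_maxSC(Σ).

Reject if the input is not a solution. Given a solution E for D, obtain D′ by replacing every object with a representative of its E-class. Equivalence relations E′ ⊇ E correspond to equivalence relations F on the objects of D′. Since Σ is global, the two extended databases satisfy the same constraints and have the same active pairs, up to taking representatives.

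If F is derivable, so is E′: first derive E, then follow the derivation of F. If E′ is derivable, so is F: join each stage of the derivation of E′ with E, and use (F3). Thus the solutions for D that contain E correspond to the solutions for D′. In particular, the identity is a solution for D′, and it is the only one exactly when E is maxES-optimal.

Any other solution F for D′ has a strictly larger eq set than the identity. It also has a strictly larger supp set. Indeed, (F3) preserves all supported pairs of the identity, and the first nontrivial step in deriving F supplies a new one. Hence E is maxES-optimal if and only if the identity is maxEC-optimal for D′, if and only if it is maxSC-optimal for D′.

*If part.* Apply Lemma 6 to L_X and M_X for each of the six criteria X ≠ maxES, and also to L_maxES and M_max. Let Σ be the sum of these seven global specifications.

By Lemmas 3, 4 and 6, for each X, one summand has an X-problem equivalent to L_X. All other summands have X-problems in P, with one exception: for X ∈ {maxEC, maxSC}, the summand built from M_max has a problem equivalent to L_maxES. By hypothesis this reduces to L_X. Lemma 7 now shows that Σ realizes the profile. ∎

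**Proof of Corollary 1.** Item 1 follows by counting. Theorem 2 allows 2⁴ labellings. Theorem 3 allows 2⁶ labellings with maxES in P and 2⁴ with maxES coNP-complete.

For item 2, Ladner's theorem gives, if P ≠ NP, a language L ∈ coNP that is neither in P nor coNP-hard. Use L for all criteria in Theorem 3, or for the four cardinality criteria in Theorem 2.

For item 3, our constructions are effective given a nondeterministic machine for K and a polynomial time bound. For a Turing machine U, let

K_U = {x ∈ SAT : U halts on the empty input within |x| steps}.

A machine and a time bound for K_U can be computed from U. If U never halts, K_U is empty. Otherwise it differs from SAT on finitely many words. Use the complement of K_U as in item 2. The resulting problem Opt_X(Σ) is in P if U never halts, and is coNP-complete if U halts. Since P ≠ NP, deciding either property would decide the halting problem. ∎
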